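\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\hth}{\widehat\theta}

\title{\textbf{Linear Q-learning through Robust Averaging:\\ Convergence under Realizability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the 2RA Q-learning recursion of Schmitt-F\"orster and Sutter, which is defined for linear function approximation but was shown to converge only in the tabular case. We give a feedback rule for the radius of its ambiguity set under which the recursion converges almost surely to the optimal Q-function whenever the features can represent that function and the constants. The state space may be infinite, and the behavioral policy only has to explore and mix. Neither Bellman completeness nor any condition on the projected Bellman equation is required. The radius vanishes, the order of the cost per iteration is unchanged, and a suitable schedule gives the rate $n^{-1/2}$ up to logarithms. We also determine the leading term of the estimation bias and bound the effect of misspecified features. Examples show that vanishing radii without feedback can fail, and that without the constants every choice of radii can fail.
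\end{abstract}

\section{Introduction}

The optimal Q-function $Q^\star$ of a Markov decision process (MDP) solves the Bellman equation, and Q-learning \cite{WD} finds it from a single trajectory by keeping one number per state-action pair. On large state spaces this table has to be replaced by a smaller model, most simply a linear combination of $d$ features. One would then like a method that (i) remains stable when the data come from an unrelated policy, (ii) uses memory and time per step linear in $d$, and (iii) converges to $Q^\star$ whenever $Q^\star$ is \emph{realizable}, that is, lies in the span of the features. Watkins' Q-learning has only the second property \cite{Baird}.

Schmitt-F\"orster and Sutter \cite{SS} introduced 2RA Q-learning to control estimation bias. It keeps $N$ parameter vectors and evaluates the next state by a worst case over a ball around their average. Although the method is formulated for general features, its convergence theorem \cite[Theorem~3.1]{SS} assumes a finite state space and the canonical basis. The radius plays no constructive role in that theorem, where it is only required to vanish. We show that choosing the radius from the data gives the same recursion all three properties.

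\paragraph{Related Work.}
Tabular Q-learning now has sharp finite-time bounds \cite{Li,Peng} and quantitative Gaussian approximations \cite{Rubtsov}. With linear features, convergence is known when the behavioral policy is close enough to the greedy ones \cite{Melo}, and boundedness is known for suitable parameter-dependent exploration \cite{Meyn}. Ridge regularization restores convergence but moves the limit away from $Q^\star$ \cite{LimLee,ZYW}. Target networks with truncation have an error governed by the inherent Bellman error \cite{CCM}. That error vanishes if the function class is closed under the Bellman operator, which is much stronger than realizability. Gradient and Newton-type methods \cite{Maei,Zap} aim at the projected Bellman equation. Even for realizable $Q^\star$, this equation can have a wrong solution that attracts these methods; see Section~\ref{sec:examples}.

The closest work in terms of assumptions is that of Xie and Jiang \cite{XJ}, who obtain finite-sample guarantees from realizability and a strong concentrability condition. Their method is a batch tournament between all pairs of candidate functions, rather than a recursion. We know of no earlier Q-learning recursion that is proved to have properties (i)--(iii) for an arbitrary exploring behavioral policy.

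Several of our ingredients are borrowed. The stability of on-policy temporal-difference learning is due to Tsitsiklis and Van Roy \cite{TVR}. Correcting on-policy returns by action gaps appears in \cite{Haru}, and bounding targets by an auxiliary estimate appears in \cite{Ren}. Our auxiliary estimate solves an approximate linear program \cite{dFVR} whose constraints are relaxed by nonnegative test functions, as in \cite{LBS,LuMeyn}. Testing on level sets of functions in the class is in the spirit of \cite{XJ}, and the subgradient steps follow \cite{Goffin}.

\paragraph{Contribution.}
We leave the 2RA update as it is and design only its radius.
\begin{itemize}[leftmargin=*]
\item We give an explicit radius rule that needs $O(d)$ additional memory and $O(d|\mc A|)$ operations per step. It sees states only through their features.
\item We replace the tabular hypothesis of \cite[Theorem~3.1]{SS} by realizability, which is also necessary, for all features whose span contains the constants. The result covers general state spaces and comes with a rate; see Theorem~\ref{thm:main}.
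\item We show that the leading term of the error is a negative constant function whose value the learner observes. Without realizability, we bound the limiting error by a multiple of the best approximation error of $Q^\star$; see Theorem~\ref{thm:bias}.
\item We show that neither the feedback nor the constants can be dropped; see Propositions~\ref{prop:open} and~\ref{prop:intercept}.
\end{itemize}

\section{Problem Setting}

Consider an MDP with a measurable state space $\mc S$, a finite action set $\mc A$, a transition kernel $P$, a measurable reward $r$ scaled so that $|r|\le1$, and a discount factor $\gamma\in(0,1)$. Put $\mc X=\mc S\times\mc A$ and $H=1/(1-\gamma)$. The function $Q^\star$ is the unique bounded solution of
\[
Q^\star(x)=r(x)+\gamma\int V^\star(s')\,P(ds'|x),\qquad V^\star(s)=\max_aQ^\star(s,a).
\]
We observe one trajectory $X_n=(S_n,A_n)$, $n\ge1$, generated by a fixed behavioral policy from an arbitrary initial law. For measurable features $\phi:\mc X\to\R^d$ and $\theta\in\R^d$, define
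\begin{align*}
Q_\theta(x)&=\phi(x)^\top\theta, & V_\theta(s)&=\max_aQ_\theta(s,a),\\
D_\theta(s,a)&=V_\theta(s)-Q_\theta(s,a), & \delta_\theta(x,s')&=r(x)+\gamma V_\theta(s')-Q_\theta(x).
\end{align*}
We call $D_\theta\ge0$ the action gap. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\infty$ is the supremum over $\mc X$.

Let $\beta_n$ be i.i.d.\ and uniform on the standard basis of $\R^N$, independent of the trajectory. The 2RA recursion is
\begin{equation}\label{eq:2RA}
\theta^{(i)}_{n+1}=\theta^{(i)}_n+\alpha_n\beta_n^{(i)}\phi(X_n)\Big(r(X_n)+\gamma\mc M_{\rho_n}(S_{n+1},\hth_n)-\phi(X_n)^\top\theta_n^{(i)}\Big),\quad i=1,\dots,N,
\end{equation}
where $\hth_n=\frac1N\sum_i\theta_n^{(i)}$ and, as in \cite[Lemma~3.1]{SS},
\begin{equation}\label{eq:M}
\mc M_\rho(s,\theta)=\max_a\min_{\|\theta'-\theta\|^2\le\rho}Q_{\theta'}(s,a)=\max_a\big\{Q_\theta(s,a)-\sqrt\rho\,\|\phi(s,a)\|\big\}.
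\end{equation}

\begin{assumption}\label{ass}\
\begin{enumerate}[(i)]
\item The behavioral policy gives every action positive probability in every state. The kernel $K$ of $\{X_n\}$ has an invariant law $\mu$. There is a constant $C_0$ such that, for every bounded measurable $f$, the equation $\chi-K\chi=f-\int f\,d\mu$ has a measurable solution with $\|\chi\|_\infty\le C_0\|f\|_\infty$.
\item We have $\|\phi\|\le L$, the matrix $\Sigma=\int\phi\phi^\top d\mu$ is positive definite, and $Q_u\equiv1$ for some $u\in\R^d$.
\item The learning rates are deterministic and nonincreasing, with $\sum_n\alpha_n=\infty$ and $\alpha_n\log n\to0$.
\end{enumerate}
\end{assumption}

The condition on $K$ holds for all finite irreducible chains and all uniformly ergodic chains. For a finite irreducible chain, positive definiteness of $\Sigma$ is no restriction, since one can replace $\R^d$ by the span of the feature vectors. The vector $u$ exists for the canonical basis and whenever one feature is a nonzero constant. Item (iii) covers every nonincreasing Robbins--Monro sequence.

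Below, $\E$ refers to a stationary transition $(X,X')$, with $X'=(S',A')$. The action gaps of $Q^\star$ are at most $G=2H$, and
\begin{equation}\label{eq:gap}
D_{\theta+cu}=D_\theta\quad(c\in\R),\qquad \|D_\theta-D_{\theta'}\|_\infty\le2L\|\theta-\theta'\|.
\end{equation}
Let $\varepsilon=\min_\theta\|Q_\theta-Q^\star\|_\infty$, and let $\theta^\circ$ be a minimizer plus $2H\varepsilon u$. The Bellman residual of a minimizer is at most $2\varepsilon$ in absolute value, and the shift lowers it by $2\varepsilon$. Hence
\begin{equation}\label{eq:circ}
-4\varepsilon\le\bar\delta(x):=\int\delta_{\theta^\circ}(x,s')P(ds'|x)\le0,\qquad
\|Q_{\theta^\circ}-Q^\star\|_\infty\le3H\varepsilon,\qquad D_{\theta^\circ}\le G+2\varepsilon.
\end{equation}
Realizability means $\varepsilon=0$, and in that case we write $\theta^\star=\theta^\circ$.

\section{Stabilization through Robust Averaging}

The Bellman equation can be written as
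\[
Q^\star(X)=r(X)+\gamma\,\E\big[Q^\star(X')+\big(V^\star(S')-Q^\star(X')\big)\,\big|\,X\big].
\]
If the action gaps were known, this would be an on-policy evaluation problem, which is stable for all features. There are two obstacles to using this observation. The gaps must be estimated, and a radius can only \emph{lower} the target, whereas the target suggested above may exceed $V_{\hth_n}(S_{n+1})$.

We estimate the gaps from a \emph{reference} $\omega_n\in\R^d$, defined below. To make room for corrections of both signs, we subtract an \emph{offset} $c_n>0$. The radius rule is
\begin{equation}\label{eq:rule}
\begin{gathered}
g_n=\min\{G,D_{\omega_n}(X_{n+1})\},\qquad v_n=Q_{\hth_n}(X_{n+1})+g_n-c_n,\\
\sqrt{\rho_n}=\max_a\frac{\big(Q_{\hth_n}(S_{n+1},a)-v_n\big)_+}{\|\phi(S_{n+1},a)\|}.
\end{gathered}
\end{equation}
It is well defined because $\|\phi\|\ge1/\|u\|$. The action $A_{n+1}$ is drawn before the update.

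\begin{lemma}[Target computation]\label{lem:target}
Under \eqref{eq:rule},
\[
\mc M_{\rho_n}(S_{n+1},\hth_n)=\min\{v_n,V_{\hth_n}(S_{n+1})\}=Q_{\hth_n}(X_{n+1})+\min\{g_n-c_n,D_{\hth_n}(X_{n+1})\}.
\]
\end{lemma}
\begin{proof}
If $v_n\ge V_{\hth_n}(S_{n+1})$, then $\rho_n=0$. Otherwise every term in the last maximum in \eqref{eq:M} is at most $v_n$, with equality for an action attaining the maximum in \eqref{eq:rule}.
\end{proof}

\paragraph{The offset.}
A deterministic nonincreasing sequence $b_n\in(0,1]$ is an \emph{admissible profile} if
\begin{equation}\label{eq:profile}
\log(b_n/b_{n+1})=o(\alpha_n)\qquad\text{and}\qquad \sqrt{\alpha_n\log n}+n^{-1/2}\log^5n=o(b_n).
\end{equation}
The profile $b_n\equiv1$ is admissible, and an admissible profile tending to zero always exists (Remark~\ref{rem:profile}). We say that an \emph{alarm} occurs at time $n$ if $v_n$ is out of reach, that is, if
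\begin{equation}\label{eq:alarm}
c_n<g_n-D_{\hth_n}(X_{n+1}).
\end{equation}
Set $c_1=2G$. After an alarm set $c_{n+1}=2G$, and otherwise set $c_{n+1}=c_nb_{n+1}/b_n$. In particular, $b_n\le c_n\le2G$.

\paragraph{The reference.}
Fix vectors $w_1=0,w_2,w_3,\dots$ whose positive multiples are dense in $\R^d$, for instance the integer points of growing cubes. Let $\psi_j(x)=\mathbf 1\{\phi(x)^\top w_j>0\}$, so that $\psi_1\equiv0$. The function $\theta\mapsto\delta_\theta(x,s')$ is convex. A subgradient is $\nabla\delta_\theta(x,s')=\gamma\phi(s',a)-\phi(x)$, where $a$ is the first maximizer of $Q_\theta(s',\cdot)$.

The trajectory is divided into epochs $k=2,3,\dots$. Epoch $k$ starts with $z=0$ and $R=k$, and repeats the following steps while $R>2^{-k}$.
\begin{enumerate}
\item Read the next $k$ blocks of $k^44^k$ transitions. Write $\widehat\E_j$ for the average over the $j$th block.
\item Choose $j^*\le k$ maximizing $\widehat\E_j[\psi_j\delta_z]$, and put $\nu=k^{-1}\widehat\E_1[\phi]+\widehat\E_{j^*}[\psi_{j^*}\nabla\delta_z]$.
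\item Replace $z$ by $z-k^{-2}R\,\nu/\|\nu\|$, with $0/0=0$. Then replace $R$ by $R\sqrt{1-k^{-4}}$.
\end{enumerate}
The reference $\omega_n$ is the final $z$ of the last epoch completed before time $n$, and is initially zero. Only running sums and the best block so far are stored. The whole rule therefore takes $O(d)$ memory and $O(d|\mc A|)$ operations per transition. It does not use $P$, $\mu$, $u$ or the behavioral probabilities.

Section~\ref{sec:conv} proves convergence under this rule, and Section~\ref{sec:bias} describes the resulting bias.

\subsection{Asymptotic Convergence}\label{sec:conv}

\begin{theorem}[Asymptotic convergence]\label{thm:main}
Let Assumption~\ref{ass} hold, let $Q^\star$ be realizable, and let $b_n\to0$ be an admissible profile. For every $N$ and every initialization, the recursion \eqref{eq:2RA} with the radii \eqref{eq:rule} almost surely has finitely many alarms and satisfies
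\[
\|Q_{\hth_n}-Q^\star\|_\infty=O(b_n)\qquad\text{and}\qquad\rho_n=O(b_n^2).
\]
In particular, for $\alpha_n=\log(n+2)/(n+2)$ one can achieve $\|Q_{\hth_n}-Q^\star\|_\infty=O(n^{-1/2}\log^6n)$ almost surely.
\end{theorem}

The implied constants may depend on the instance and the sample path. Realizability cannot be weakened, because the error is always at least $\varepsilon$.

The proof uses two lemmas, proved in Appendices~\ref{app:ref} and~\ref{app:SA} respectively. Put $t_n=\sum_{k<n}\alpha_k$ and $Z_n=(X_n,X_{n+1},\beta_n)$.

\begin{lemma}[Accuracy of the reference]\label{lem:ref}
Under Assumption~\ref{ass}, there is $\sigma>0$, not depending on $r$, such that almost surely
\[
\|\omega_n-\theta^\circ\|\le16\varepsilon/\sigma+O(n^{-1/2}\log^5n).
\]
\end{lemma}

\begin{lemma}[Linear recursions]\label{lem:SA}
Let Assumption~\ref{ass}(i) and (iii) hold, and let $b_n$ be an admissible profile. Let $B_n=B(Z_n)$ and $\xi_n=\xi(Z_n)$ be bounded measurable matrix and vector functions with stationary means $\bar B$ and $0$. Consider
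\begin{equation}\label{eq:lin}
y_{n+1}=y_n+\alpha_n(-B_ny_n+\xi_n+e_n).
\end{equation}
\begin{enumerate}[(i)]
\item Suppose that $y^\top\bar By>0$ for all $y\ne0$. There are $C,\lambda>0$, depending only on $\bar B$ and $\sup\|B\|$, with the following property. Almost surely there are $n_0$ and $\zeta_m\to0$ such that, simultaneously for all $n\ge m\ge n_0$, all $y_m$ and all inputs $e_k$,
\[
\|y_n\|\le Ce^{-\lambda(t_n-t_m)}\|y_m\|+Cb_n\Big(\zeta_m+\max_{m\le k<n}\frac{\|e_k\|}{b_k}\Big).
\]
\item Suppose that $-\bar B$ has an eigenvalue with positive real part. Almost surely, for every sufficiently large $m$, the recursion with $\xi_n=e_n=0$ started at time $m$ has a solution that does not tend to zero.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $y=(y^{(1)},\dots,y^{(N)})\in\R^{Nd}$ with average $\widehat y$, define
\[
(B_ny)^{(i)}=\beta_n^{(i)}\phi(X_n)\big(\phi(X_n)^\top y^{(i)}-\gamma\phi(X_{n+1})^\top\widehat y\big).
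\]
Both $X$ and $X'$ have law $\mu$, so the Cauchy--Schwarz and Jensen inequalities give
\[
y^\top\bar By\ge\frac1N\sum_iy^{(i)\top}\Sigma y^{(i)}-\gamma\,\widehat y^\top\Sigma\widehat y\ge\frac{1-\gamma}N\sum_iy^{(i)\top}\Sigma y^{(i)}.
\]
Thus Lemma~\ref{lem:SA}(i) applies. We fix a sample path on which the conclusions of the two lemmas hold.

\emph{Step 1: Boundedness.}
By Lemma~\ref{lem:target}, the stacked vector $(\theta_n^{(i)})_i$ satisfies \eqref{eq:lin} with $\xi_n=0$ and
\[
e_n^{(i)}=\beta_n^{(i)}\phi(X_n)\big(r(X_n)+\gamma\min\{g_n-c_n,D_{\hth_n}(X_{n+1})\}\big).
\]
The minimum lies in $[-2G,G]$. Lemma~\ref{lem:SA}(i) with the constant profile shows that the iterates are bounded.

\emph{Step 2: The error between alarms.}
Define
\begin{equation}\label{eq:y}
y_n^{(i)}=\theta_n^{(i)}-\theta^\circ+\gamma Hc_nu.
\end{equation}
This sequence is bounded by Step 1. If there is no alarm at time $n$, the target equals $v_n$. Substituting \eqref{eq:y} into \eqref{eq:2RA}, the terms in $c_n$ inside the bracket cancel, since $-\gamma^2H-\gamma+\gamma H=0$. We obtain \eqref{eq:lin} with
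\begin{equation}\label{eq:inputs}
\begin{aligned}
\xi_n^{(i)}&=\beta_n^{(i)}\phi(X_n)\big(\delta_{\theta^\circ}(X_n,S_{n+1})-\bar\delta(X_n)\big),\\
e_n^{(i)}&=\beta_n^{(i)}\phi(X_n)\big(\bar\delta(X_n)+\gamma g_n-\gamma D_{\theta^\circ}(X_{n+1})\big)+\gamma H\,\frac{c_{n+1}-c_n}{\alpha_n}\,u.
\end{aligned}
\end{equation}
The noise $\xi_n$ has mean zero. Moreover, \eqref{eq:gap} and \eqref{eq:circ} give
\begin{equation}\label{eq:g}
|g_n-D_{\theta^\circ}(X_{n+1})|\le2L\|\omega_n-\theta^\circ\|+2\varepsilon.
\end{equation}
Realizability has not been used so far. From now on $\varepsilon=0$, so $\bar\delta=0$. By Lemma~\ref{lem:ref} and \eqref{eq:profile},
\[
\eta_m:=\zeta_m+\sup_{k\ge m}\Big\{\frac{\|\omega_k-\theta^\star\|}{b_k}+\frac{\log(b_k/b_{k+1})}{\alpha_k}\Big\}\longrightarrow0.
\]
Suppose that $m\ge n_0$ and that there is no alarm at times $m,\dots,n-1$. For $m\le k<n$ we then have $c_k/b_k=c_n/b_n\ge1$ and $0\le c_k-c_{k+1}\le\eta_m\alpha_kc_k$. Hence $\|e_k\|$ is at most a constant times $\eta_mc_k$. Lemma~\ref{lem:SA}(i) yields
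\begin{equation}\label{eq:track}
\|y_n\|\le C_1e^{-\lambda(t_n-t_m)}+C_1\eta_mc_n,
\end{equation}
where $C_1$ does not depend on $m$ or $n$. Since action gaps are unchanged by shifts along $u$, we also have
\begin{equation}\label{eq:mismatch}
|g_n-D_{\hth_n}(X_{n+1})|\le2L\big(\|\omega_n-\theta^\star\|+\|y_n\|\big)\le2L\big(\eta_mc_n+\|y_n\|\big).
\end{equation}

\emph{Step 3: There are finitely many alarms.}
Suppose otherwise, and take consecutive alarms at times $m-1$ and $n\ge m$, with $m$ arbitrarily large. Then $c_m=2G$. On the other hand, \eqref{eq:alarm} forces $c_n<G$, because $g_n\le G$ and $D_{\hth_n}\ge0$. This holds however large the transient caused by the reset may be. Thus $x=c_n/c_m=b_n/b_m$ is less than $1/2$.

The definition of $\eta_m$ gives $\log(1/x)\le\eta_m(t_n-t_m)$. Once $\eta_m\le\lambda$, it follows that
\[
e^{-\lambda(t_n-t_m)}\le x^{\lambda/\eta_m}\le2^{1-\lambda/\eta_m}\,\frac{c_n}{2G}.
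\]
Combining this with \eqref{eq:alarm}, \eqref{eq:track} and \eqref{eq:mismatch}, we find
\[
c_n<2L\Big((1+C_1)\eta_m+\frac{C_1}{G}\,2^{-\lambda/\eta_m}\Big)c_n.
\]
This is impossible for large $m$.

\emph{Step 4: Convergence.}
After the last alarm, $c_n$ is a fixed multiple of $b_n$, and \eqref{eq:track} holds for all large $m$ and all $n\ge m$. By \eqref{eq:profile}, $e^{-\lambda t_n}=o(b_n)$. Letting first $n$ and then $m$ tend to infinity gives
\begin{equation}\label{eq:small}
\|y_n\|=o(c_n).
\end{equation}
The error bound now follows from \eqref{eq:y}. By \eqref{eq:rule} and \eqref{eq:mismatch},
\[
\sqrt{\rho_n}\le\|u\|\big(D_{\hth_n}(X_{n+1})-g_n+c_n\big)_+=O(b_n).
\]
Finally, for $\alpha_n=\log(n+2)/(n+2)$, a profile that equals $n^{-1/2}\log^6n$ for large $n$ satisfies \eqref{eq:profile}.
\end{proof}

\subsection{Estimation Bias}\label{sec:bias}

The bias bound of \cite[Theorem~3.2(i)]{SS} compares the target with the mean of the current iterate, on the condition that this mean lies in the ambiguity set. Under our rule the target can be compared directly with $V^\star$.

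\begin{theorem}[Estimation bias]\label{thm:bias}\
\begin{enumerate}[(i)]
\item In the setting of Theorem~\ref{thm:main}, almost surely
\[
\|Q_{\hth_n}-Q^\star+\gamma Hc_n\|_\infty=o(c_n),\qquad
\mc M_{\rho_n}(S_{n+1},\hth_n)-V^\star(S_{n+1})=-Hc_n+o(c_n).
\]
In particular, $Q_{\hth_n}<Q^\star$ everywhere on $\mc X$ for all large $n$.
\item Let Assumption~\ref{ass} hold, without realizability, and take $b_n\equiv1$. There is a deterministic constant $C$, not depending on $r$ or the initialization, such that almost surely
\[
\limsup_{n\to\infty}\|Q_{\hth_n}+2\gamma HG-Q^\star\|_\infty\le C\min_\theta\|Q_\theta-Q^\star\|_\infty.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The first expansion in (i) follows from \eqref{eq:y} and \eqref{eq:small}. For large $n$ the target is $v_n$, and
\[
v_n-V^\star(S_{n+1})=(Q_{\hth_n}-Q^\star)(X_{n+1})+g_n-D_{\theta^\star}(X_{n+1})-c_n=-(\gamma H+1)c_n+o(c_n).
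\]
Since $\gamma H+1=H$, this proves (i).

In (ii), $c_n\equiv2G$ and no alarm can occur, so \eqref{eq:inputs} holds at all times. By \eqref{eq:circ}, \eqref{eq:g} and Lemma~\ref{lem:ref},
\[
\limsup_n\|e_n\|\le L(6+32L/\sigma)\varepsilon.
\]
Apply Lemma~\ref{lem:SA}(i), letting first $n$ and then $m$ tend to infinity. This bounds $\limsup_n\|y_n\|$ by a multiple of $\varepsilon$ that does not depend on $r$. The claim follows from \eqref{eq:y} and \eqref{eq:circ}.
\end{proof}

\begin{remark}[Selection of the profile]\label{rem:profile}
For $\alpha_n=an^{-\kappa}$ with any $a>0$ and $\kappa\in(0,1]$, one can take $b_n=1/\log(n+2)$. If $\kappa<1$, one can also take $b_n=n^{-\kappa'}$ with $0<\kappa'<\kappa/2$. For general learning rates, put $a_n=\sqrt{\alpha_n\log n}+n^{-1/2}\log^5n$, $b_1=1$ and
\[
b_{n+1}=\max\Big\{b_ne^{-\alpha_nb_n},\ \min\big\{1,\sup_{k>n}\sqrt{a_k}\big\}\Big\}.
\]
This sequence is nonincreasing, and it tends to zero because $\sum_n\alpha_n=\infty$. It is admissible since $\log(b_n/b_{n+1})\le\alpha_nb_n$ and eventually $b_n\ge\sqrt{a_n}$.
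\end{remark}

\begin{remark}[Mean-squared error]
Theorem~\ref{thm:bias}(i) shows that a slowly vanishing radius dominates the error. The identity between the asymptotic mean-squared errors of 2RA and Watkins' Q-learning in \cite[Theorem~3.3]{SS} is stated for all vanishing radii, but it needs a decay condition. Take one state, one action, $r=0$, $\phi=1$, $N=1$, $\alpha_n=a/n$ and $\sqrt{\rho_n}=1/\log(n+2)$. Lemma~\ref{lem:SA}(i), applied to $\theta_n+\gamma H\sqrt{\rho_n}$, gives $\theta_n\sim-\gamma H/\log n$. Thus $n\theta_n^2\to\infty$, while Watkins' iterate started at zero stays there. We do not use that identity.
\end{remark}

\section{Examples}\label{sec:examples}

We give three examples that can be checked by hand. They show that feedback is needed, that Theorem~\ref{thm:main} reaches beyond the projected Bellman equation, and that the constants are needed.

\paragraph{A Baird-type Example.}
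Take one state and two actions, each played with probability $1/2$. Let $\gamma=0.9$, let the rewards be $0$ and $1$, and let the features be $(1,0)^\top$ and $(2,1)^\top$. Every Q-function is representable, so Theorem~\ref{thm:main} applies. The optimal policy $\pi^\star$ is unique and plays the second action. The matrix
\[
J=\E\big[\phi(X)\big(\gamma\phi(S',\pi^\star(S'))-\phi(X)\big)^\top\big]
\]
has trace $\frac12(0.8-0.5)>0$. By the next result, every deterministic vanishing radius sequence fails on this example.

\begin{proposition}[Necessity of feedback]\label{prop:open}
Let Assumption~\ref{ass} hold with $\mc S$ finite and $2\alpha_1L^2\le1$. Suppose that $Q^\star$ is realizable, $\pi^\star$ is unique, and $J$ has an eigenvalue with positive real part. Let $\rho_n\to0$ be radii that depend only on the data $\{Z_k\}$ and not on the initialization. Then, for Lebesgue-almost every initialization in $\R^{Nd}$, the probability that $\hth_n\to\theta^\star$ is zero.
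\end{proposition}
\begin{proof}
Fix a data path on which the conclusions of Lemma~\ref{lem:SA} used below hold. Suppose that $\hth_n\to\theta^\star$. Then each $\theta_n^{(i)}-\theta^\star$ satisfies \eqref{eq:lin} with $B_n=\beta_n^{(i)}\phi(X_n)\phi(X_n)^\top$, with $\xi_n=\beta_n^{(i)}\phi(X_n)\delta_{\theta^\star}(X_n,S_{n+1})$, and with $e_n\to0$. So every copy converges to $\theta^\star$.

From some time $m$ on, the maximizer in \eqref{eq:M} is $\pi^\star(S_{n+1})$. The stacked iterates then follow the affine recursion obtained by always inserting this action. Its mean drift matrix acts as $J/N$ on vectors with equal blocks. By Lemma~\ref{lem:SA}(ii), for large $m$ the states at time $m$ from which this affine recursion converges to $(\theta^\star,\dots,\theta^\star)$ lie in a proper affine subspace.

Each update \eqref{eq:2RA} is piecewise affine with finitely many pieces. All pieces are invertible, since $\alpha_n(1+\gamma)L^2<1$. The initializations that lead into this subspace at time $m$ therefore form a null set. A union over $m$ and Fubini's theorem complete the proof.
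\end{proof}

\paragraph{A Spurious Solution.}
Let $\mc S=\mc A=\{0,1\}$ and $\gamma=0.9$. The next state equals the chosen action, and the behavioral policy plays action $1$ with probability $0.1$. Put
\[
f(s,a)=a(1+2s),\qquad\phi=(1,f)^\top,\qquad r(s,a)=\tfrac12\big(f(s,a)-\gamma(1+2a)\big).
\]
Then $Q^\star=f/2$, and Theorem~\ref{thm:main} applies. Under $\mu$ we have $\mathrm{Var}(f)=0.1656$ and $\mathrm{Cov}(f,1+2a)=0.216$. A Bellman step followed by projection in $L^2(\mu)$ therefore maps the coefficient $z$ of $f$ to
\[
\tfrac12+\tfrac{27}{23}\big(z_+-\tfrac12\big).
\]
The correct value $z=1/2$ is repelling. There is a second fixed point $z=-2/23$, whose greedy policy is wrong in both states. Since $\gamma<1$, it extends uniquely to a solution of the projected Bellman equation $\E[\phi\,\delta_\theta]=0$.

Projected value iteration, which target networks approximate, converges to this wrong solution from zero. The Jacobian of $\E[\phi\,\delta_\theta]$ there has negative trace and determinant $(1-\gamma)\mathrm{Var}(f)>0$. The wrong solution is thus locally attracting for the mean flow of Watkins' Q-learning and for the Newton flow. It is also a global minimizer of the projected Bellman error.

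\paragraph{Features without the Constants.}
Take one state and two actions, played with probabilities $4/5$ and $1/5$. Let $\gamma=3/4$, let the rewards be $-1/2$ and $1/2$, and let the scalar features be $1$ and $2$. Then $Q^\star$ is realizable with $\theta^\star=1$, but no vector $u$ exists.

\begin{proposition}[Necessity of the constants]\label{prop:intercept}
In this example, let the learning rates satisfy Assumption~\ref{ass}(iii) and $4\alpha_1<1$, and start all copies at $-R$. On an event whose probability tends to one as $R\to\infty$, we have $\hth_n\le0$ for all $n$ and for every choice of radii.
\end{proposition}
\begin{proof}
Let $\widetilde\theta_n^{(i)}$ follow \eqref{eq:2RA} with $\mc M_{\rho_n}$ replaced by the average of the $\widetilde\theta_n^{(i)}$. This recursion is affine, and its linear part has nonnegative entries and a positive diagonal. We have $\E[\phi r]=-1/5$ and $\E[\phi^2]=8/5>9/10=\gamma\E[\phi]$. Lemma~\ref{lem:SA}(i) therefore shows that every copy converges to $-2/7$.

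When the recursion starts at zero, its average is thus positive only finitely often. Starting at $-R$ subtracts $R$ times a positive number from each average. Hence, with probability tending to one, all averages are nonpositive.

On that event, $\theta_n^{(i)}\le\widetilde\theta_n^{(i)}$ for all $i$ and $n$ by induction. Indeed, this inequality at time $n$ gives $\hth_n\le0$, and so $\mc M_{\rho_n}(S_{n+1},\hth_n)\le\max\{\hth_n,2\hth_n\}=\hth_n$. Monotonicity of the affine update carries the inequality to time $n+1$.
\end{proof}

\section{Discussion and Conclusion}

With a radius chosen by feedback, 2RA Q-learning converges to $Q^\star$ for all features that represent $Q^\star$ and the constants. The argument has two separate parts. Half-space tests in feature space identify $Q^\star$ from realizability with $O(d)$ memory. A penalty that can only lower targets then suffices to steer the recursion there from every initialization, even when $Q^\star$ is an unstable equilibrium of Q-learning. The reference is itself a consistent estimator, and we do not claim that the 2RA iterate is more accurate.

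Our guarantees are asymptotic, and we have not tested the rule numerically. The constant $\sigma$ may be very small, and the lower bounds of \cite{WFK} suggest that polynomial sample complexity would need further assumptions. In the tabular case, \cite[Theorem~3.1]{SS} allows arbitrary vanishing radii and pair-dependent learning rates, which we do not treat. Proposition~\ref{prop:open} shows that the first of these freedoms cannot be kept for general features.

\begin{thebibliography}{99}\small
\bibitem{Baird} L. Baird. Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem{Zap} S. Chen, A. M. Devraj, F. Lu, A. Bu\v{s}i\'c and S. Meyn. Zap Q-learning with nonlinear function approximation. \emph{NeurIPS}, 2020.
\bibitem{CCM} Z. Chen, J.-P. Clarke and S. T. Maguluri. Target network and truncation overcome the deadly triad in Q-learning. \emph{SIAM J. Math. Data Sci.}, 2023.
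\bibitem{dFVR} D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. \emph{Oper. Res.}, 2003.
\bibitem{Goffin} J.-L. Goffin. On convergence rates of subgradient optimization methods. \emph{Math. Program.}, 1977.
\bibitem{Haru} A. Harutyunyan, M. G. Bellemare, T. Stepleton and R. Munos. Q($\lambda$) with off-policy corrections. \emph{ALT}, 2016.
\bibitem{LBS} C. Lakshminarayanan, S. Bhatnagar and C. Szepesv\'ari. A linearly relaxed approximate linear program for Markov decision processes. \emph{IEEE Trans. Automat. Control}, 2018.
\bibitem{Li} G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. \emph{Oper. Res.}, 2024.
\bibitem{LimLee} H.-D. Lim and D. Lee. Regularized Q-learning. \emph{NeurIPS}, 2024.
\bibitem{LuMeyn} F. Lu and S. Meyn. Convex Q learning in a stochastic environment. \emph{IEEE CDC}, 2023.
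\bibitem{Maei} H. R. Maei, C. Szepesv\'ari, S. Bhatnagar and R. S. Sutton. Toward off-policy learning control with function approximation. \emph{ICML}, 2010.
\bibitem{Melo} F. S. Melo, S. Meyn and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. \emph{ICML}, 2008.
\bibitem{Meyn} S. Meyn. The projected Bellman equation in reinforcement learning. \emph{IEEE Trans. Automat. Control}, 2024.
\bibitem{Peng} Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.
\bibitem{Ren} Z. Ren, G. Zhu, H. Hu, B. Han, J. Chen and C. Zhang. On the estimation bias in double Q-learning. \emph{NeurIPS}, 2021.
\bibitem{Rubtsov} A. Rubtsov, S. Samsonov, V. Ulyanov and A. Naumov. Gaussian approximation for asynchronous Q-learning. arXiv:2604.07323, 2026.
\bibitem{SS} P. Schmitt-F\"orster and T. Sutter. Regularized Q-learning through robust averaging. arXiv:2405.02201, 2024.
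\bibitem{TVR} J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control}, 1997.
\bibitem{WFK} R. Wang, D. P. Foster and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? \emph{ICLR}, 2021.
\bibitem{WD} C. Watkins and P. Dayan. Q-learning. \emph{Mach. Learn.}, 1992.
\bibitem{XJ} T. Xie and N. Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021.
\bibitem{ZYW} S. Zhang, H. Yao and S. Whiteson. Breaking the deadly triad with a target network. \emph{ICML}, 2021.
\end{thebibliography}

\appendix
\section{Stochastic Approximation Results}\label{app:SA}

The arguments in this appendix are standard. We include them because we need uniformity over starting times and inputs. For a sequence $f_k$ of scalars, vectors or matrices, write
\[
[f]_p=\max\Big\{\Big\|\sum_{k=p}^{q-1}\alpha_kf_k\Big\|:\ q\ge p,\ t_q-t_p\le1\Big\}.
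\]

\begin{lemma}[Averaging]\label{lem:avg}
Let $f_k=f(Z_k)$, where $f$ is measurable, $|f|\le1$, and $f$ has stationary mean zero. Then $[f]_p=O(\sqrt{\alpha_p\log p})$ almost surely. Moreover, there is $C$, depending only on $C_0$, such that for all $p,m,\ell\ge1$,
\[
\mathbb P\Big(\Big|\frac1m\sum_{k=p}^{p+m-1}f_k\Big|>C\sqrt{\ell/m}\Big)\le2e^{-\ell}.
\]
\end{lemma}
\begin{proof}
Let $\bar f(x)$ be the conditional mean of $f_k$ given $X_k=x$, and solve $\chi-K\chi=\bar f$ with $\|\chi\|_\infty\le C_0$. Then
\[
f_k=M_k+\chi(X_k)-\chi(X_{k+1}),\qquad M_k=f_k-\bar f(X_k)+\chi(X_{k+1})-K\chi(X_k).
\]
The $M_k$ are martingale differences bounded by $2+2C_0$. Azuma's inequality gives the second claim.

For the first claim, summation by parts bounds the contribution of $\chi$ by $2C_0\alpha_p$. The squared weights in the window sum to at most $\alpha_p$. By the maximal Azuma inequality, the martingale part exceeds a suitable multiple of $\sqrt{\alpha_p\log p}$ with probability at most $2p^{-2}$. The Borel--Cantelli lemma completes the proof.
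\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:SA}]
Applying Lemma~\ref{lem:avg} entrywise and using \eqref{eq:profile}, we have almost surely
\[
[B-\bar B]_p\to0,\qquad\zeta_m:=\sup_{p\ge m}[\xi]_p/b_p\to0.
\]
Let $\Lambda=\max\{1,\sup\|B\|\}$ and $0<h\le1/(4\Lambda)$. Take $p\le q$ with $s=t_q-t_p\le2h$, and put
\[
F=\max_{p\le l\le q}\Big\|\sum_{k=p}^{l-1}\alpha_k(\xi_k+e_k)\Big\|,\qquad Y=\max_{p\le l\le q}\|y_l-y_p\|.
\]
Summing \eqref{eq:lin} gives $Y\le2h\Lambda(\|y_p\|+Y)+F$, and hence $Y\le4h\Lambda\|y_p\|+2F$. Summing again, with $B_ky_k=\bar By_p+(B_k-\bar B)y_p+B_k(y_k-y_p)$, gives
\begin{equation}\label{eq:block}
\|y_q-(I-s\bar B)y_p\|\le\big([B-\bar B]_p+8h^2\Lambda^2\big)\|y_p\|+2F.
\end{equation}
Call $[p,q]$ a full block if $h\le s\le2h$. For large $m$, the times from $m$ on can be cut into consecutive full blocks.

To prove (i), choose $\lambda>0$ with $y^\top\bar By\ge4\lambda\|y\|^2$. Then $\|I-s\bar B\|\le1-4\lambda s+s^2\Lambda^2/2$. Fix $h$ small in terms of $\lambda$ and $\Lambda$. On every sufficiently late full block, \eqref{eq:block} yields
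\[
\|y_q\|\le e^{-2\lambda s}\|y_p\|+2F.
\]
On a final shorter block, $\|y_q\|\le2\|y_p\|+2F$. For blocks inside $[m,n]$ we have
\[
F\le b_p\Big(\zeta_m+\max_{m\le k<n}\|e_k\|/b_k\Big).
\]
Moreover, \eqref{eq:profile} gives $b_p\le b_ne^{\lambda(t_n-t_p)}$ for large $m$. Iterating over the blocks and summing a geometric series of ratio at most $e^{-\lambda h}$ proves (i). None of the thresholds on $m$ involves $y_m$ or the inputs $e_k$.

To prove (ii), choose $\eta>0$ such that $U=-\bar B-\eta I$ has an eigenvalue $\tau$ with positive real part, and no two eigenvalues of $U$, equal or distinct, sum to zero. The Lyapunov equation $U^\top W+WU=I$ then has a real symmetric solution. An eigenvector $v$ for $\tau$ satisfies $2\,\mathrm{Re}(\tau)\,v^*Wv=\|v\|^2$. Hence $\mc V(y)=y^\top Wy$ is positive for some real $y$.

With $F=0$, \eqref{eq:block} gives on late full blocks
\[
\mc V(y_q)\ge(1+2\eta s)\mc V(y_p)+\big(s-C'h^2-C'[B-\bar B]_p\big)\|y_p\|^2,
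\]
where $C'$ depends only on $W$ and $\Lambda$. The last term is nonnegative for small $h$ and large $p$. A solution started with $\mc V(y_m)>0$ thus has $\mc V\ge\mc V(y_m)$ at all block endpoints, and does not tend to zero.
\end{proof}

\section{Analysis of the Reference}\label{app:ref}

We first show that finitely many tests, together with the mean feature vector, detect every direction of error. For $\Delta\in\R^d$, put
\[
\ell_0(\Delta)=\E[Q_\Delta(X)],\qquad
\ell_j(\Delta)=\E\Big[\psi_j(X)\Big(\gamma\min_aQ_\Delta(S',a)-Q_\Delta(X)\Big)\Big]\quad(j\ge1).
\]
These functions do not involve the reward.

\begin{lemma}[Half-space tests]\label{lem:tests}
There are $j_0\in\mathbb N$ and $\sigma>0$ such that $\max_{0\le j\le j_0}\ell_j(\Delta)\ge\sigma\|\Delta\|$ for all $\Delta\in\R^d$.
\end{lemma}
\begin{proof}
Each $\ell_j$ is continuous and positively homogeneous. By compactness of the unit sphere, it suffices to find, for each $\Delta\ne0$, an index with $\ell_j(\Delta)>0$. Let $m$ be the essential infimum of $Q_\Delta$ under $\mu$. If $m\ge0$, then $\ell_0(\Delta)>0$, because $\Sigma$ is positive definite.

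Suppose that $m<0$. Since $X'$ has law $\mu$ and every action has positive probability given $S'$, we have $\min_aQ_\Delta(S',a)\ge m$ almost surely. Put $\eta=(1-\gamma)|m|/4$. Some positive multiple $w$ of some $w_j$ is at distance less than $\eta/L$ from $(m+2\eta)u-\Delta$. Then $|Q_w-(m+2\eta-Q_\Delta)|<\eta$ everywhere, so
\[
\{Q_\Delta<m+\eta\}\subseteq\{\psi_j=1\}\subseteq\{Q_\Delta<m+3\eta\}.
\]
On $\{\psi_j=1\}$, the integrand of $\ell_j$ is almost surely at least $\gamma m-m-3\eta=\eta$. Therefore $\ell_j(\Delta)\ge\eta\,\mu(Q_\Delta<m+\eta)>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
Epoch $k$ makes $O(k^5)$ steps and reads $O(k^6)$ blocks, all with deterministic endpoints. The functions $\phi$, $\psi_j\delta_{\theta^\circ}$ and $\psi_j\nabla\delta_{\theta^\circ}$ are deterministic and bounded uniformly in $j$. Apply Lemma~\ref{lem:avg} with $\ell=k$ and then the Borel--Cantelli lemma. Almost surely, in every step of every sufficiently late epoch, their averages $\widehat\E_j$ are within
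\[
\tau_k=Ck^{-3/2}2^{-k}
\]
of their stationary means, for a suitable constant $C$. Fix such an epoch, with $k\ge j_0$.

Consider a step at which $\Delta=z-\theta^\circ$ satisfies
\begin{equation}\label{eq:far}
\|\Delta\|\ge\max\{2^{-k-1},\,8\varepsilon/\sigma\}.
\end{equation}
The subgradient inequality at $z$, the choice of $j^*$ and $\bar\delta\le0$ give
\[
\widehat\E_{j^*}[\psi_{j^*}\nabla\delta_z]^\top\Delta\ge\widehat\E_{j^*}[\psi_{j^*}(\delta_z-\delta_{\theta^\circ})]\ge\max_{j\le k}\widehat\E_j[\psi_j\delta_z]-\tau_k.
\]
The term $j=1$ in this maximum is zero. For every $j\le k$, the subgradient inequality at $\theta^\circ$ and $\bar\delta\ge-4\varepsilon$ give
\[
\widehat\E_j[\psi_j\delta_z]\ge\widehat\E_j\big[\psi_j\big(\delta_{\theta^\circ}+\nabla\delta_{\theta^\circ}^\top\Delta\big)\big]\ge\ell_j(\Delta)-4\varepsilon-\tau_k(1+\|\Delta\|).
\]
Consequently,
\[
\nu^\top\Delta\ge\frac{\ell_0(\Delta)}k+\Big(\max_{1\le j\le j_0}\ell_j(\Delta)-4\varepsilon\Big)_+-3\tau_k(1+\|\Delta\|).
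\]
If $\ell_0(\Delta)\ge\sigma\|\Delta\|$, the first two terms sum to at least $\sigma\|\Delta\|/k$. Otherwise, Lemma~\ref{lem:tests} and \eqref{eq:far} show that they sum to at least $(\sigma/2-L/k)\|\Delta\|$. The last term is $O(k^{-3/2})\|\Delta\|$ by \eqref{eq:far}. Since $\|\nu\|\le3L$, for large $k$ we obtain
\begin{equation}\label{eq:progress}
\frac{\nu^\top\Delta}{\|\nu\|}\ge\frac{\sigma\|\Delta\|}{6Lk}\ge2k^{-2}\|\Delta\|.
\end{equation}

We claim that $\|z-\theta^\circ\|\le\bar R:=\max\{R,16\varepsilon/\sigma\}$ throughout the epoch. This holds at the start once $k\ge\|\theta^\circ\|$. Assume it before a step, and mark the values after the step by a prime. If $\|\Delta\|\le\bar R/2$, then
\[
\|\Delta'\|\le(\tfrac12+k^{-2})\bar R\le\sqrt{1-k^{-4}}\,\bar R\le\bar R'.
\]
If $\|\Delta\|>\bar R/2$, then \eqref{eq:far} holds, because steps are made only while $R>2^{-k}$. By \eqref{eq:progress},
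\[
\|\Delta'\|^2\le\bar R^2-2k^{-4}R\bar R+k^{-4}R^2\le\bar R^2-k^{-4}R^2\le(\bar R')^2.
\]
This proves the claim.

The output of epoch $k$ is therefore within $\max\{2^{-k},16\varepsilon/\sigma\}$ of $\theta^\circ$. It serves as the reference during epoch $k+1$, at times $n$ with $4^k\le n=O(k^{10}4^k)$. For these times, $2^{-k}=O(n^{-1/2}\log^5n)$, which completes the proof.
\end{proof}

\end{document}
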